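# Bandit Learning with Composite Losses of Unbounded Memory: A Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial $K$-armed bandits in which each play produces a value, and the loss is a known function $g$ of all values collected so far. For bounded memory, Dekel, Ding, Koren and Peres (COLT 2014) showed that linear $g$ is easy, with regret $\tilde\Theta(\sqrt T)$, and that the minimum and maximum are hard, with regret $\tilde\Theta(T^{2/3})$. They asked which functions are hard. We answer this question for unbounded, geometrically fading memory when the learner sees the values it collects. Beyond continuity, we assume only that no history makes the next value irrelevant.

The answer is the *rank* of $g$, the dimension of the space spanned by the marginal effects of a single value. The minimax policy regret is $\tilde\Theta(\sqrt{KT})$ at rank one and $\tilde\Theta(K^{1/3}T^{2/3})$ at every higher rank. Every rank-one loss is the cost of a subcritical branching process with immigration. This yields easy nonlinear problems with no bounded-memory counterpart. For example, the backlog of a fluid queue is easy, although its truncation to the last $m$ rounds is hard for every $m\ge2$.

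## 1 Introduction

Many sequential decisions feed a system that remembers them. The quality of an action enters a state, and the decision maker pays for that state for a long time afterwards. For example:

- A dispatcher picks a server in each round, and the server clears a fraction of the outstanding work. The cost is the work that remains.
- A platform picks a content provider in each round. A user's opinion is a discounted average of the quality she has seen, and the platform's cost is a nonlinear function of that opinion.

Suppose that an adversary sets the qualities. The learner must change actions to compare them, and each change creates a history that no fixed action would have produced. If the adversary can make such histories expensive, the learner faces an implicit switching cost, and $\sqrt T$ regret is lost. We determine when this happens. The first example turns out to be easy, while the second is hard for every non-affine Lipschitz cost.

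For the easy side, we derive a branching representation from the rank condition. We then give an algorithm that copies the action of a randomly chosen earlier round, with probabilities that cancel the effect of mixed histories exactly. For the hard side, we give a single reduction from bandits with switching costs. It uses no monotonicity, convexity or smoothness of $g$.

**Related work.** The closest work is that of Dekel, Ding, Koren and Peres [8]. They introduced composite losses and the two feedback models below, settled the linear, minimum and maximum functions of bounded memory, and posed the characterization as an open problem. The plan of simulating a switching cost by hidden random perturbations is theirs, although their perturbations are specific to the minimum and maximum. We use their lower bound for switching costs [7]. Gan [11] recently determined its logarithmic factor, and Cesa-Bianchi et al. [6] treat switching costs under general feedback graphs.

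Policy regret and the $T^{2/3}$ blocking bound are due to Arora, Dekel and Tewari [1]. Cesa-Bianchi et al. [5] obtain $\sqrt T$ regret when losses are spread additively over a bounded window. Unbounded memory has been studied with full information by Kumar, Dean and Kleinberg [14]. It has also been studied in stochastic bandits, with discounted action frequencies by Tang, Ho and Liu [15] and with age-of-information costs by Fatale et al. [9]. These works do not classify combining functions.

Fading memory is a standard notion in systems theory [4], and our rank resembles the Hankel rank of realization theory [10]. Our algorithm draws on the cluster representation of self-exciting processes [13], and our lower bound uses the spherical scoring rule [12].

## 2 Problem Setting

**Values and histories.** Let $V$ be a compact metric space of values, such as $[0,1]$ or a finite set, with a default value $o$. A *past* is a left-infinite sequence $u=(\dots,u_{-2},u_{-1})$ over $V$, and $u_{-r}$ is its letter at *lag* $r$. We write $uz$ for $u$ followed by the word $z$. A sequence $x_1,x_2,\dots$ is padded with $x_t=o$ for $t\le0$, so that $x_{<t}$ and $x_{\le t}$ are pasts.

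**Combining function.** A known function $g$ maps pasts to $[0,1]$. It has *fading memory*: it is continuous in the product topology, and for some $\Lambda$ and $\lambda\in(0,1)$,
$$|g(u)-g(u')|\le\Lambda\lambda^n\quad\text{whenever $u,u'$ share their last $n$ letters.}$$
The total loss of $x=(x_1,\dots,x_T)$ is $H(x)=\sum_{t=1}^Tg(x_{\le t})$.

**Feedback and regret.** An oblivious adversary fixes $\ell_t(a)\in V$ for all rounds $t$ and arms $a\in[K]$, where $K\ge2$. In round $t$ the learner plays $a_t$, collects $x_t=\ell_t(a_t)$, and loses $g(x_{\le t})$. Under *value feedback* it observes $x_t$. Under the weaker *loss feedback* it observes only $g(x_{\le t})$. We use value feedback, so our lower bounds hold in both models. With $\ell(a)=(\ell_1(a),\dots,\ell_T(a))$, the minimax policy regret is
$$\mathrm{Reg}^*(T)=\inf_{\text{learner}}\ \sup_{\ell}\ \Big(\mathbb E\,H(x)-\min_aH(\ell(a))\Big).$$
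Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $g$ and may change from line to line.

**Marginal effects.** For $y,y'\in V$ and a future $w=(w_1,w_2,\dots)$, define
$$\Gamma_{y,y',w}(u)=\sum_{k\ge0}\big[g(uyw_1\cdots w_k)-g(uy'w_1\cdots w_k)\big].$$
This is the total effect of collecting $y$ instead of $y'$, viewed as a function of the past.

**Definition 2.1.** The *rank* of $g$ is the dimension, possibly infinite, of the span $\mathcal L$ of all the functions $\Gamma_{y,y',w}$. We call $g$ *responsive* if these functions have no common zero.

Responsiveness fails only if there is a past after which the next value has no total effect, whatever follows. On $V=[0,1]$ it holds, for instance, if $g$ is nondecreasing in every coordinate and strictly increasing in one. In both corollaries of Section 3 it holds automatically unless the rank is zero.

We will use three facts.

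- **(F1)** Marginal effects are continuous and uniformly bounded. Changing $u$ outside its last $n$ letters, or $w$ outside its first $n$ letters, changes $\Gamma_{y,y',w}(u)$ by at most $C\lambda^n$.
- **(F2)** Replacing $x_t=y'$ by $y$ changes $H(x)$ by $\Gamma_{y,y',x_{>t}}(x_{<t})+O(\lambda^{T-t})$, however $x$ is continued after $T$.
- **(F3)** For every finite word $z$,
$$\Gamma_{v,v',w}(uyz)-\Gamma_{v,v',w}(uy'z)=\Gamma_{y,y',zvw}(u)-\Gamma_{y,y',zv'w}(u).$$
In particular, $\Gamma\in\mathcal L$ implies $\Gamma(\cdot\,yz)-\Gamma(\cdot\,y'z)\in\mathcal L$.

The first two follow by summing geometric series. For the third, the terms with $k\le|z|$ cancel on the right, and the remaining terms match those on the left.

### 2.1 An Example: Backlog of a Fluid Queue

Let $V=[0,b]$ with $0<b<1$, and let $o=0$. One unit of work arrives per round, and the chosen server leaves a fraction $x_t$ of all work unfinished. The backlog is $s_t=x_t(1+s_{t-1})$, and the loss is $(1-b)s_t$. Thus
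$$g(u)=(1-b)s(u),\qquad s(u)=\sum_{k\ge1}u_{-1}\cdots u_{-k}.\tag{1}$$
Direct computation gives
$$\Gamma_{y,y',w}(u)=(1-b)(y-y')(1+w_1+w_1w_2+\cdots)\,(1+s(u)).$$
Values at every distance interact, yet every marginal effect is a multiple of $1+s(u)$. So $g$ is responsive and has rank one.

## 3 Overview of Main Results

At rank zero, (F2) shows that all sequences have the same total loss up to $O(1)$, so regret is bounded. Our main theorem classifies all responsive functions.

**Theorem 3.1.** *Let $g$ be responsive with fading memory. There are $c,C>0$ such that the following holds for all $K\ge2$ and $T\ge CK$.*

1. *If $g$ has rank one, then $c\sqrt{KT}\le\mathrm{Reg}^*(T)\le C\sqrt{KT\log K}\,(\log T)^{3/2}$.*
2. *If $g$ has rank at least two, then $cK^{1/3}T^{2/3}/\log T\le\mathrm{Reg}^*(T)\le CK^{1/3}T^{2/3}$.*

The theorem combines Theorems 4.2, 5.1 and 6.1. It has two consequences that need no responsiveness assumption. Both are proved in Appendix C.

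**Corollary 3.2 (Discounted impact).** *Let $V=[0,1]$, $\gamma\in(0,1)$, and $g(u)=\varphi\big((1-\gamma)\sum_{k\ge1}\gamma^{k-1}u_{-k}\big)$, where $\varphi$ is Lipschitz and nonconstant. Under either feedback model, the minimax regret is $\tilde\Theta(\sqrt{KT})$ if $\varphi$ is affine and $\tilde\Theta(K^{1/3}T^{2/3})$ otherwise.*

**Corollary 3.3 (Bounded memory).** *Let $g$ be any $[0,1]$-valued function of finitely many lags, not necessarily continuous. If every marginal effect is a constant function of the past, then $\mathrm{Reg}^*(T)=O(\sqrt{KT})$. Otherwise $\mathrm{Reg}^*(T)=\tilde\Theta(K^{1/3}T^{2/3})$.*

The criterion of Corollary 3.3 fails for unbounded memory. The backlog has nonconstant marginal effects and is easy. If the sum in (1) is stopped at any $k=m\ge2$, then $\Gamma_{b,0,0^\infty}$ is still nonconstant, and the problem is hard. So the classification cannot be obtained by truncating the memory.

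## 4 Rank-One Losses

We first identify the structure that rank one imposes.

**Lemma 4.1 (Branching representation).** *Let $g$ be responsive of rank one. There are $\delta>0$, a bounded $h:V\to\mathbb R$, and functions $q_n:V\to[0,C\lambda^n]$ with $\sum_{n\ge1}q_n(y)\le1-\delta$ for all $y$, with the following property. For every $x$, the numbers*
$$\rho_t=1+\sum_{s=1}^{t-1}q_{t-s}(x_s)\,\rho_s\tag{2}$$
*lie in $[1,1/\delta]$, and*
$$H(x)=H(o^T)+\sum_{t=1}^T\rho_t\,h(x_t)+O(1).\tag{3}$$

One can read $\rho_t$ as a population. One immigrant arrives in each round. Each individual present in round $s$ pays $h(x_s)$ and leaves $q_n(x_s)$ offspring in round $s+n$.

If each immigrant's whole family could use one arm, the cost would be a sum over families, and we would have an ordinary bandit problem. However, many families are present in each round, and only one arm can be played. We therefore play the arm of a family chosen in proportion to its current size.

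**Algorithm 1 (Copy a random parent).** Keep $D$ copies of Exp3 [3] and use them in rotation, as in [16]. In round $t$:

1. Draw a proposal $A_t$ from copy $t\bmod D$, and compute $\rho_t$ by (2).
2. With probability $1/\rho_t$, start a family: set $\pi(t)=t$. Otherwise join one: for each $s<t$, set $\pi(t)=\pi(s)$ with probability $q_{t-s}(x_s)\rho_s/\rho_t$.
3. Play $a_t=A_{\pi(t)}$ and observe $x_t$.
4. If $s=t-D+1\ge1$, compute $Y_s=\sum_{r=s}^{t}\rho_rh(x_r)\mathbf 1\{\pi(r)=s\}$. Report it to copy $s\bmod D$ as the loss of $A_s$, after mapping $[-D\|h\|_\infty/\delta,\,D\|h\|_\infty/\delta]$ affinely onto $[0,1]$.

The probabilities in step 2 sum to one by (2).

**Theorem 4.2.** *For responsive $g$ of rank one and a suitable $D=\Theta(\log T)$, Algorithm 1 has regret $O(\sqrt{KT\log K}\,(\log T)^{3/2})$.*

The proofs are in Appendix A. For the backlog, the rule is to redraw the server with probability $1/(1+s_{t-1})$ and otherwise keep it. Since $x_t=s_t/(1+s_{t-1})$, loss feedback suffices in that example.

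## 5 Losses of General Rank

For general $g$, we hold each arm long enough for earlier values to fade. This is the blocking argument of [1]. Tang, Ho and Liu [15] use such phases for geometrically discounted histories.

**Theorem 5.1.** *For every $g$ with fading memory and $T\ge K$, $\mathrm{Reg}^*(T)=O(K^{1/3}T^{2/3})$.*

*Proof.* Split time into blocks of length $\tau=\lceil(T/K)^{1/3}\rceil$ and play one arm per block. Define the proxy loss of an arm on a block as the total loss of its values there, started from the default past. Proxy losses are oblivious, lie in $[0,\tau]$, and are observed for the played arm. They differ from the true block loss by $O(1)$, whatever the preceding history. The algorithm of [2] has regret $O(\sqrt{Kn})$ over $n$ rounds with losses in $[0,1]$. Running it on the proxies gives regret $O(\tau\sqrt{KT/\tau}+T/\tau)$. ∎

## 6 Matching Lower Bounds

**Theorem 6.1.** *Let $g$ be responsive with fading memory, and let $T\ge CK$. At rank one, $\mathrm{Reg}^*(T)\ge c\sqrt{KT}$. At rank at least two, $\mathrm{Reg}^*(T)\ge cK^{1/3}T^{2/3}/\log T$.*

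The proof is in Appendix B and has three ingredients.

- The arms mostly show independent uniform values. Rare hidden insertions charge the learner $\langle\theta(a_t),\Phi(u)\rangle$, where $\Phi$ is a vector of marginal effects and $u$ is the learner's own past.
- We point $\theta(a)$ opposite to the vector $\Phi$ of arm $a$'s past. The learner then pays extra whenever its own vector and its arm's vector point in different directions. At rank one they never do.
- At higher rank, a learner might try to switch only when the values it has seen guarantee that the directions agree. Using (F3), we show that at most one arm can carry this guarantee at a time. It follows that switches have a cost bounded away from zero on average.

## 7 Conclusion and Future Work

For responsive fading-memory losses, the rank determines the minimax regret up to logarithmic factors. Two cases remain outside our results. We do not classify functions of positive rank that are not responsive. Under loss feedback, our rank-one upper bound applies only when the values can be recovered from the losses.

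## A Proofs for Rank-One Losses

### A.1 Proof of Lemma 4.1

Write $\mathcal L=\mathbb R\rho$. By responsiveness and compactness, $|\rho|$ is bounded away from zero.

**Step 1: $\rho$ has constant sign.** By (F1), the sign of $\rho(u)$ is determined by the last $r$ letters of $u$ for some $r$. Take the smallest such $r$, and suppose that $r\ge1$. Then there are $y,y'$ and a word $z$ of length $r-1$ with $\rho(uyz)>0>\rho(uy'z)$ for all $u$. By (F3), the positive function $\rho(\cdot\,yz)-\rho(\cdot\,y'z)$ is a multiple of $\rho$. This is impossible, because $\rho$ takes both signs. So $r=0$, and we may assume $\rho>0$.

**Step 2: Choosing nonnegative offspring weights.** We build a past $u^*=(\dots,y_2,y_1)$ from right to left. Given $z_{n-1}=y_{n-1}\cdots y_1$, with $z_0$ empty, (F3) gives a continuous function $e_n$ such that
$$\rho(uyz_{n-1})-\rho(uoz_{n-1})=e_n(y)\rho(u)\quad\text{for all }u,y.$$
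Let $y_n$ minimize $e_n$, and put $q_n=e_n-e_n(y_n)\ge0$. Then
$$\rho(uyz_{n-1})-\rho(uz_n)=q_n(y)\rho(u).$$
The two pasts on the left share $n-1$ letters, so $q_n\le C\lambda^n$.

Apply this identity with $u=x_{<t-n}$ and $y=x_{t-n}$, and sum over $n\ge1$. The left side telescopes to $\rho(x_{<t})-\rho(u^*)$. Normalizing $\rho(u^*)=1$, we obtain for every past $x_{<t}$
$$\rho(x_{<t})=1+\sum_{n\ge1}q_n(x_{t-n})\rho(x_{<t-n}).\tag{4}$$
Let $\delta=1/\max\rho$. At the constant past $y^\infty$, (4) gives $\sum_nq_n(y)=1-1/\rho(y^\infty)\le1-\delta$.

**Step 3: Expanding the total loss.** Define $h$ by $\Gamma_{y,o,o^\infty}=h(y)\rho$. Turn $o^T$ into $x$ one letter at a time, from left to right. By (F2),
$$H(x)=H(o^T)+\sum_t\rho(x_{<t})h(x_t)+O(1).$$
Comparing (2) with (4) shows by induction that $d_t=\rho(x_{<t})-\rho_t\ge0$. Hence $\rho_t\in[1,1/\delta]$. The same comparison gives
$$\sum_{t\le T}d_t\le\delta^{-1}\sum_nn\,q_n(o)+(1-\delta)\sum_{t\le T}d_t.$$
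So $\sum_{t\le T}d_t=O(1)$, which proves (3). ∎

### A.2 Proof of Theorem 4.2

**Step 1: Decomposing the loss of a fixed arm.** Define
$$G^a_{s,s}=1,\qquad G^a_{s,t}=\sum_{r=s}^{t-1}G^a_{s,r}\,q_{t-r}(\ell_r(a)),\qquad R_s(a)=\sum_{t=s}^TG^a_{s,t}\,h(\ell_t(a)).$$
These numbers do not depend on the learner. The sums $\sum_{s=1}^tG^a_{s,t}$ satisfy (2) for $x=\ell(a)$. By (3),
$$H(\ell(a))=H(o^T)+\sum_sR_s(a)+O(1).$$

**Step 2: Decomposing the loss of the learner.** Let $\mathcal F_t$ be the history through round $t$. We claim that
$$\mathbb E\big[\rho_t\mathbf 1\{\pi(t)=s\}\mid\mathcal F_{s-1},A_s=a\big]=G^a_{s,t}.\tag{5}$$
For $t=s$, both sides equal $1$. For $t>s$, the sampling rule gives
$$\mathbb E[\rho_t\mathbf 1\{\pi(t)=s\}\mid\mathcal F_{t-1}]=\sum_{r=s}^{t-1}q_{t-r}(x_r)\rho_r\mathbf 1\{\pi(r)=s\}.$$
On the event $\{\pi(r)=s,A_s=a\}$, the value $x_r$ equals the fixed value $\ell_r(a)$. So (5) follows by induction on $t$. By (3) and (5),
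$$\mathbb E H(x)=H(o^T)+\sum_s\mathbb E R_s(A_s)+O(1).$$

**Step 3: Truncating the families.** Since $q_n\le C\lambda^n$, there is $\alpha>0$ with $\sum_nq_n(y)e^{\alpha n}\le1-\delta/2$ for all $y$. The sum $X=\sum_{t=s}^TG^a_{s,t}e^{\alpha(t-s)}$ then satisfies $X\le1+(1-\delta/2)X$, so $X\le2/\delta$. Take $D=\lceil\alpha^{-1}\log T\rceil$. For the last rounds, define $Y_s$ by stopping its sum at $T$. By (5),
$$\mathbb E[Y_s\mid\mathcal F_{s-1},A_s=a]=R_s(a)+O(1/T).$$

**Wrapping up.** Fix one copy of Exp3, with distributions $p_s$, rescaled losses $z_s\in[0,1]$, and estimates $\hat z_s(a)=z_s\mathbf 1\{A_s=a\}/p_s(a)$. It receives each loss before its next proposal. With learning rate $\eta$, exponential weights therefore satisfies, on every sample path and for every $a$,
$$\sum_s\big(\langle p_s,\hat z_s\rangle-\hat z_s(a)\big)\le\frac{\log K}{\eta}+\frac\eta2\sum_s\langle p_s,\hat z_s^2\rangle .$$
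We have $\mathbb E[\hat z_s(a)\mid\mathcal F_{s-1}]=\mathbb E[z_s\mid\mathcal F_{s-1},A_s=a]$ and $\mathbb E\langle p_s,\hat z_s^2\rangle\le K$. Take $\eta=\sqrt{D\log K/(KT)}$, undo the rescaling, and sum over the $D$ copies. This gives
$$\sum_s\mathbb E[R_s(A_s)-R_s(a)]=O\big(D^{3/2}\sqrt{KT\log K}\big).$$
Steps 1 and 2 complete the proof. ∎

## B Proof of Theorem 6.1

We use two known lower bounds for ordinary bandits with $n\ge\max\{K,6\}$ rounds. Each supplies a random arm $\chi$ and random losses $Z_1,\dots,Z_n:[K]\to[0,1]$ with $Z_j(\chi)\le Z_j(a)$ for all $j$ and $a$. Each applies to randomized players, by averaging over their randomness.

- **Fact A** ([7, Theorem 2 and Figure 1]). For one such distribution, every player satisfies
$$\mathbb E\Big[\sum_j(Z_j(a_j)-Z_j(\chi))+\sum_{j\ge2}\mathbf 1\{a_j\ne a_{j-1}\}\Big]\ge\frac{K^{1/3}n^{2/3}}{100\log_2n}-1.$$
- **Fact B** ([3, proof of Theorem 5.1]). For another, every player satisfies $\mathbb E\sum_j(Z_j(a_j)-Z_j(\chi))\ge c\sqrt{Kn}$.

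The losses in Fact B are Bernoulli. We generate those of each round from a single uniform variable. This makes $\chi$ best in every round and leaves the law of the observations unchanged.

### Step 1: A finite vector of marginal effects

By compactness, finitely many marginal effects have no common zero. If the rank is at least two, include two linearly independent ones. By (F1), their independence is witnessed on two pasts that have finitely many letters different from $o$.

Again by (F1), both properties survive if, for a large $k$, we keep the first $k$ letters of each future and average over the rest in any way. Let $S\subseteq V$ be a finite set containing $o$ and all the letters now in use. From here on, all letters lie in $S$.

For $z\in S^j$, let $\bar\Gamma_{y,y',z}=\mathbb E\,\Gamma_{y,y',zw}$, where $w$ is i.i.d. uniform on $S$. Let $\mathcal L_j$ be the span of these functions. Averaging over the last letter of $z$ shows that $\mathcal L_j\subseteq\mathcal L_{j+1}$. By (F3),
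$$\Gamma\in\mathcal L_j\ \Longrightarrow\ \Gamma(\cdot\,yz)-\Gamma(\cdot\,y'z)\in\mathcal L_{j+|z|+1}.$$

Obtain $\tilde z$ from $z$ by independently keeping each letter with probability $1/2$ and otherwise redrawing it uniformly. Define
$$\Phi_j(u)=\big(\mathbb E\,\bar\Gamma_{y,y',\tilde z}(u)\big)_{(y,y',z)\in S^2\times S^j}.$$
The one-letter noise matrix has eigenvalues $1$ and $1/2$, so its tensor powers are invertible. Hence the coordinates of $\Phi_j$ span $\mathcal L_j$.

Put $\Psi=\Phi_k$. At rank at least two, $\Psi$ takes two linearly independent values. By (F1), there are then $N$ and $\kappa>0$ such that, for every past $u$ and every vector $v$,
$$\max_{z\in S^N}\operatorname{dist}(\Psi(uz),\mathbb Rv)\ge\kappa.\tag{6}$$
At rank one, take $N=0$. Let
$$m=k+N,\qquad\Phi=\Phi_m,\qquad f=\Phi/\|\Phi\|,$$
with the Euclidean norm. The norm $\|\Phi\|$ is bounded above and away from zero. So $\|f(u)-f(u')\|\le C\lambda^n$ whenever $u,u'$ share their last $n$ letters. There are matrices $A_0$ and $A_{y,y',z}$, for $|z|<N$, such that
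$$\Psi=A_0\Phi,\qquad\Psi(uyz)-\Psi(uy'z)=A_{y,y',z}\Phi(u).\tag{7}$$

At rank one, $f$ is constant by Step 1 of Appendix A.1, and we set $d=1$. At higher rank, $f$ is nonconstant. Call a lag *relevant* if changing only that letter can change $f$. Relevant lags exist by continuity, and we let $d$ be their greatest common divisor. A round is *live* if it is a multiple of $d$.

### Step 2: The adversary

Draw $(\chi,Z)$ for $n=\lfloor T/d\rfloor$ rounds, using Fact B at rank one and Fact A otherwise. Index $Z$ by the live rounds. Fix $\varepsilon\in(0,1)$, to be chosen later. For each round $t\ge1$, draw independently:

- base values $B_t(a)$, uniform on $S$, which are independent across arms if $t$ is live and equal across arms otherwise;
- a flag $I_t$, which is Bernoulli$(\varepsilon)$ if $t$ is live and $0$ otherwise;
- a type $j_t$, uniform on $\mathcal J=S^2\times S^m$;
- a uniform $\omega_t\in[0,1]$ and a fair bit $\beta_t$.

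For live $t$, set
$$\theta_t(a)=-\big(1-Z_t(a)/2\big)\,f(B_{<t}(a))\in[-1,1]^{\mathcal J}.$$
If $\beta_t=0$, or if no round of $[t-m,t]$ is flagged, let $\ell_t(a)=B_t(a)$. Otherwise let $s$ be the latest flagged round of that interval, write $j_s=(y,y',z)$, and set
$$\ell_t(a)=\begin{cases}z_{t-s}&\text{if }s<t,\\ y&\text{if }s=t\text{ and }\omega_t\le(1+\theta_t(a)_{j_t})/2,\\ y'&\text{otherwise.}\end{cases}$$

This adversary is oblivious. Moreover, $\ell_t(a)$ depends on $Z$ only through $Z_t(a)$. So an ordinary bandit player facing $Z$ can draw the other variables itself and simulate any learner for $g$. Facts A and B therefore apply to the learner's actions in the live rounds.

In Steps 3 and 4, we fix $\chi$, $Z$ and the learner's internal randomness. Let $\mathcal F_t$ be generated by the variables drawn in rounds up to $t$, and let $b_t=B_t(a_t)$. A *switch* is a live round $t\ge2d$ with $a_t\ne a_{t-d}$. Let $\mathsf{Sw}$ be the number of switches up to $T$. For live $t$, define
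$$\Delta_t=Z_t(a_t)-Z_t(\chi)\ge0,\qquad P_t=\|f(b_{<t})-f(B_{<t}(a_t))\|^2.$$
Put $W_t=\Delta_t$ at rank one. At higher rank, put
$$W_t=\Delta_t+\sum_{s\le t}\lambda^{t-s}\mathbf 1\{s\text{ is a switch}\}.$$
The pasts $b_{<t}$ and $B_{<t}(a_t)$ agree from the last switch onwards, and they are equal if there has been no switch. So in both cases
$$\Delta_t+\sqrt{P_t}\le CW_t.\tag{8}$$

### Step 3: Bounding the learner's excess loss

**Lemma B.1.** *For every $M\ge1$ there is $C_M$ such that*
$$\mathbb E[H(x)-H(\ell(\chi))]\ge c\varepsilon\sum_t\mathbb E[\Delta_t+P_t]-C\varepsilon(\lambda^M+C_M\varepsilon)\sum_t\mathbb E W_t-C.$$
*The sums run over live $t\le T$. The constants $c,C$ do not depend on $M$ or $\varepsilon$, and $C_M$ depends only on $M$ and $g$.*

*Proof.* Continue the process after $T$ with $Z=0$ and $a_t=1$. Let $\tilde x$ be the sequence produced by the rule for $\ell(\chi)$, with $b$ in place of $B(\chi)$. It uses the vectors
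$$\tilde\theta_t=-(1-Z_t(\chi)/2)f(b_{<t}).$$
Since $a_t$ is $\mathcal F_{t-1}$-measurable, $b_t$ is uniform and independent of $\mathcal F_{t-1}$ and $(I_t,j_t,\omega_t,\beta_t)$. Thus $\tilde x$ has the law of $\ell(\chi)$.

Turn $\tilde x$ into $x$ from left to right. By (F2),
$$H(x)-H(\tilde x)=\sum_{t\le T}X_t+O(1),\qquad X_t=\Gamma_{x_t,\tilde x_t,\tilde x_{>t}}(x_{<t}).$$
We have $x_t=\tilde x_t$ unless $I_t=\beta_t=1$. For live $t$, write $\theta_t=\theta_t(a_t)$ and $j_t=(y,y',z)$. Then $X_t=\sigma_t\Gamma_{y,y',\tilde x_{>t}}(x_{<t})$, where
$$\sigma_t=I_t\beta_t\Big(\mathbf 1\{\omega_t\le\tfrac{1+(\theta_t)_{j_t}}2\}-\mathbf 1\{\omega_t\le\tfrac{1+(\tilde\theta_t)_{j_t}}2\}\Big).$$

We now simplify the future and the past in $X_t$. Condition on $\mathcal F_t$, with $I_t=1$. If all later flags were erased, $\tilde x_{>t}$ would have the law of $\tilde zw$ from Step 1. The next flag falls in round $t+i$ with probability at most $\varepsilon$. By (F1), erasing the later flags therefore changes the expected marginal effect by at most $C\varepsilon$.

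Let $M'=M+m$, and let $\mathcal E_t$ be the event that some round of $[t-M',t)$ is flagged. Outside $\mathcal E_t$, the pasts $x_{<t}$ and $b_{<t}$ share their last $M$ letters. Hence
$$\mathbb E[X_t\mid\mathcal F_t]\ge\sigma_t\Phi(b_{<t})_{j_t}-C|\sigma_t|(\varepsilon+\lambda^M+\mathbf 1_{\mathcal E_t}).$$
Averaging over the variables of round $t$ gives
$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\frac{\varepsilon}{4|\mathcal J|}\langle\theta_t-\tilde\theta_t,\Phi(b_{<t})\rangle-C\varepsilon\|\theta_t-\tilde\theta_t\|(\varepsilon+\lambda^M+\mathbf 1_{\mathcal E_t}).$$
Because $f$ takes unit vectors as values,
$$\langle\theta_t-\tilde\theta_t,\Phi(b_{<t})\rangle=\|\Phi(b_{<t})\|\Big(\frac{\Delta_t}2+\Big(1-\frac{Z_t(a_t)}2\Big)\frac{P_t}2\Big)\ge c(\Delta_t+P_t).$$
Also $\|\theta_t-\tilde\theta_t\|\le CW_t$ by (8).

It remains to bound $\mathbb E[W_t\mathbf 1_{\mathcal E_t}]$. Condition on $\mathcal F_{t-M'-1}$, which is trivial if the index is nonpositive. The event $\mathcal E_t$ then has probability at most $M'\varepsilon$. The variable $W_t$ is a nonnegative function of the at most $M'$ letters observed in $[t-M',t)$. Every such word has probability at least $(2|S|)^{-M'}$, by taking $\beta=0$ throughout. So the maximum of $W_t$ over these words is at most $(2|S|)^{M'}$ times its conditional mean. Consequently,
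$$\mathbb E[W_t\mathbf 1_{\mathcal E_t}]\le M'(2|S|)^{M'}\varepsilon\,\mathbb EW_t .$$
Summing over $t$ proves the lemma. ∎

### Step 4: Charging for switches

**Lemma B.2.** *At rank at least two, $\sum_t\mathbb EP_t\ge c\,\mathbb E\,\mathsf{Sw}-C$, with $c,C$ independent of $\varepsilon$.*

*Proof.* We first fix constants.

- Let $\mathcal R$ be a finite set of relevant lags with greatest common divisor $d$. Choose $n_0\ge d$ such that both $n_0$ and $n_0-d$ are sums of elements of $\mathcal R$, allowing repetitions and the empty sum.
- Choose $N_1\ge\max\mathcal R$ and $\eta_0>0$ with the following property. For each $r\in\mathcal R$, there are words $z,z'\in S^{N_1}$ that differ only at lag $r$ and satisfy $\|f(uz)-f(uz')\|>\eta_0$ for all $u$.
- Let $\eta\in(0,\eta_0)$ be small enough for Claim 1 below.
- Choose $N_2$ such that $\|f(u)-f(u')\|\le\eta/4$ whenever $u,u'$ share their last $N_2$ letters.

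Let $L=n_0+N_1+N+N_2$. Fix a live round $t_2\in(L,T]$, and put $t_0=t_2-L$ and $t_1=t_0+N_2$.

Condition on $\mathcal F_{t_0-1}$. The learner is now a decision tree. Its *branches* $x$ are the extensions of the observed past by arbitrary letters in rounds $[t_0,t_2)$. On a branch $x$, arm $a$ *owns* round $s$ if $s$ is live and $a_s(x)=a$.

Say that $a$ is *$\eta$-safe at $(x,t)$* if
$$\|f(\xi_{<t})-f(x_{<t})\|\le\eta$$
for every $\xi$ that differs from $x$ only in rounds of $[t_1,t)$ that $a$ does not own on $x$. Call the tree *safe* if $a_t(x)$ is $\eta$-safe at $(x,t)$ for every branch $x$ and every live $t\in[t_1,t_2]$.

**Claim 1.** *In a safe tree, for every $x$ and every live $t\in[t_1+N,t_2]$, at most one arm is $2\eta$-safe at $(x,t)$.*

Suppose that two arms $a\ne a'$ are. Let $\Pi$ be the orthogonal projection onto $\Psi(x_{<t})^\perp$, and put $F(\xi)=\Pi\Psi(\xi_{<t})$.

For $0\le j\le N$, let $\Xi_j(a)$ be the set of $\xi$ that differ from $x$ only in $[t-N,t)$ and agree with $x$ in every round $s<t-j$ owned by $a$. Define $\Xi_j(a')$ in the same way. Let $e_j$ be the maximum of $\|F\|$ on $\Xi_j(a)\cup\Xi_j(a')$.

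By (7), $F(\xi)=\|\Phi(\xi_{<t})\|\,\Pi A_0f(\xi_{<t})$, and $F(x)=0$. Since both arms are $2\eta$-safe, $e_0\le C\eta$.

We show that $e_{j+1}\le C(e_j+\eta)$ for $j<N$. Let $s=t-j-1$. If neither arm owns $s$, the two sets do not change. Otherwise assume by symmetry that $a$ owns $s$, so that only the set of $a$ grows. Take $\xi\in\Xi_{j+1}(a)$, and let $z=\xi_{s+1}\cdots\xi_{t-1}$ and $A=A_{\xi_s,x_s,z}$. Since $\xi_{<s}x_sz\in\Xi_j(a)$, (7) gives
$$\|F(\xi)\|\le e_j+\|\Pi A\Phi(\xi_{<s})\|.$$
Arm $a'$ does not own $s$, so both $x_{<s}\xi_sz$ and $x_{<s}x_sz$ lie in $\Xi_j(a')$. By (7) again,
$$\|\Pi A\Phi(x_{<s})\|\le2e_j .$$
The tree is safe and plays $a$ at $s$, so $\|f(\xi_{<s})-f(x_{<s})\|\le\eta$. As $\|\Phi\|$ is bounded above and below, it follows that $\|\Pi A\Phi(\xi_{<s})\|\le C(e_j+\eta)$. This proves the recursion.

Thus $e_N\le C'\eta$, where $C'$ does not depend on $\eta$. But $\Xi_N(a)$ contains $x_{<t-N}z$ for every $z\in S^N$, so $e_N\ge\kappa$ by (6). Taking $\eta<\kappa/C'$ gives a contradiction.

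**Claim 2.** *In a safe tree, the live actions up to $t_2$ do not depend on the letters in rounds $s\ge t_1+N$.*

It suffices to consider branches $x,x'$ that differ in a single such round $s$. Suppose that $t>s$ is the first live round with $a_t(x)\ne a_t(x')$. Ownership before $t$ is the same on both branches. At most one of the two arms owns $s$, so by symmetry assume that $a'=a_t(x')$ does not.

The sequences $\xi$ in the definition of safety for $a'$ are then the same at $(x,t)$ and $(x',t)$, and they include $x$. Hence $a'$ is $2\eta$-safe at $(x,t)$. So is $a_t(x)$, which contradicts Claim 1.

**Claim 3.** *A safe tree does not switch at $t_2$ on any branch.*

Take a branch, a live $t\in[t_2-n_0,t_2]$, and $r\in\mathcal R$ with its words $z,z'$. Overwrite rounds $[t-N_1,t)$ with $z$. By Claim 2, no live action changes. If $a_t$ did not own round $t-r$, replacing $z$ by $z'$ would violate its safety. Therefore $a_t=a_{t-r}$. Stepping down by elements of $\mathcal R$ from $t_2$ and from $t_2-d$ gives
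$$a_{t_2}=a_{t_2-n_0}=a_{t_2-d}.$$

**Claim 4.** *If the tree is not safe, then $\mathbb E[P_t\mid\mathcal F_{t_0-1}]\ge(\eta^2/4)(2|S|^2)^{-L}$ for some live $t\in[t_1,t_2]$.*

Take $x,t,\xi$ that violate safety, and let $a=a_t(x)$. Lags not divisible by $d$ are irrelevant, so we may assume that $\xi=x$ in all rounds that are not live. Consider the event that, for all $s\in[t_0,t)$,
$$\beta_s=0,\qquad B_s(a_s(x))=x_s,\qquad B_s(a)=\xi_s.$$
These requirements are compatible, since $\xi_s=x_s$ whenever $s$ is owned by $a$ or is not live. The event has probability at least $(2|S|^2)^{-L}$.

On this event the learner follows $x$ and plays $a$ at $t$. Also, $b_{<t}$ shares its last $N_2$ letters with $x_{<t}$, and $B_{<t}(a)$ shares its last $N_2$ letters with $\xi_{<t}$. Hence $\sqrt{P_t}\ge\eta/2$, which proves the claim.

Claims 3 and 4 give
$$\sum_{\text{live }t\in[t_1,t_2]}\mathbb EP_t\ge c\,\Pr(t_2\text{ is a switch}).$$
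Sum over $t_2$. Each $t$ is counted at most $L+1$ times, and at most $L$ switches occur in the first $L$ rounds. ∎

### Wrapping up

At rank at least two, $\sum_tW_t\le\sum_t\Delta_t+C\,\mathsf{Sw}$. Lemmas B.1 and B.2 give
$$\mathbb E[H(x)-H(\ell(\chi))]\ge\varepsilon\big(c-C\lambda^M-CC_M\varepsilon\big)\,\mathbb E\Big[\sum_t\Delta_t+\mathsf{Sw}\Big]-C.$$
Choose $M$, and then $\varepsilon$, so that the factor in parentheses is at least $c/2$. Neither choice depends on $K$ or $T$. Now average over $\chi$, $Z$ and the learner's randomness, and apply Fact A. Since $\min_aH(\ell(a))\le H(\ell(\chi))$, some realization of $\ell$ forces regret at least $cK^{1/3}T^{2/3}/\log T-C$.

At rank one, $W_t=\Delta_t$. Lemma B.1 alone gives the same inequality without $\mathsf{Sw}$, and Fact B yields regret at least $c\sqrt{KT}-C$. In both cases, the additive constant is absorbed once $T\ge CK$ with $C$ large enough. ∎

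## C Proofs of the Corollaries

### C.1 Proof of Corollary 3.2

If $\varphi$ is affine and nonconstant, the marginal effects are constants, not all zero. So $g$ is responsive of rank one, and the losses determine the values.

For non-affine $\varphi$, we show that $g$ is responsive and does not have rank one. Theorem 3.1 then applies. Its upper bound also holds under loss feedback. To see this, run the blocking algorithm of Theorem 5.1 with Exp3 on the observed block losses. The bound of Exp3 against each fixed arm holds for adaptive losses [3], and an arm's block loss changes by $O(1)$ when the preceding history changes.

Let $s\in[0,1]$ denote the discounted average of $u$. For a future $w$, put $\zeta_k=(1-\gamma)\sum_{i=1}^k\gamma^{k-i}w_i$ and
$$Q_w(s)=\sum_{k\ge0}\big[\varphi(\gamma^ks+\zeta_k)-\varphi(\zeta_k)\big].$$
Then
$$\Gamma_{y,0,w}(u)=Q_w(\gamma s+(1-\gamma)y)-Q_w(\gamma s),$$
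and, up to a term that does not depend on $s$,
$$Q_{yw}(s)=\varphi(s)+Q_w(\gamma s+(1-\gamma)y).\tag{9}$$

We use one elementary observation. Let $Q$ be continuous, let $\rho$ be continuous and positive, and suppose that
$$Q(\gamma s+(1-\gamma)y)-Q(\gamma s)=A(y)\rho(s)\quad\text{on }J\times[0,1],\tag{10}$$
where $J$ is a nondegenerate interval. Integrating over $s$ shows that $A$ is $C^1$. Hence $Q$ is $C^1$ on $J^+=\gamma J+[0,1-\gamma]$, and
$$(1-\gamma)Q'(\gamma s+(1-\gamma)y)=A'(y)\rho(s).\tag{11}$$
In particular, if $\rho$ is constant, then $Q$ is affine on $J^+$.

**Responsiveness.** If $g$ is not responsive, all $Q_w$ are constant on some interval $J_0$ of length $1-\gamma$. Suppose, more generally, that all $Q_w$ differ from one another by constants on an interval $J$. Comparing $Q_{yw}$ with $Q_{0w}$ in (9) gives (10) with $\rho=1$, so every $Q_w$ is affine on $J^+$. Comparing $Q_{0w}$ with $Q_{0w'}$ shows that the slopes agree. The supposition therefore holds on $J^+$ as well.

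Iterating from $J_0$, the intervals converge to $[0,1]$. So every $Q_w$ is affine on $[0,1]$, and hence constant. By (9), $\varphi$ is constant, a contradiction.

**Rank.** Suppose that the rank is one. By Appendix A.1, $\mathcal L$ is spanned by a positive function $\rho(s)$. By (F3), equation (10) holds with $Q=\rho$ and $J=[0,1]$. So $\rho$ is $C^1$, and integrating (11) over $s$ shows that $A'$ is $C^1$. Differentiating (11) along the lines on which $\gamma s+(1-\gamma)y$ is constant gives
$$(1-\gamma)A'(y)\rho'(s)=\gamma A''(y)\rho(s).$$
If $A'\equiv0$, then $\rho$ is constant by (11). Otherwise $\rho(s)=\rho(0)e^{\nu s}$ for some $\nu$, and (11) forces $\nu=0$ because $\gamma\ne1$. So $\rho$ is constant in either case.

Now (10) holds for every $Q_w$ with constant $\rho$, so every $Q_w$ is affine. By (9), $\varphi$ is affine, a contradiction. ∎

### C.2 Proof of Corollary 3.3

Facts (F2) and (F3) and Theorem 5.1 do not use continuity. If all marginal effects are constant, put $h(y)=\Gamma_{y,o,o^\infty}$. By (F2),
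$$H(x)=H(o^T)+\sum_th(x_t)+O(1).$$
Running the algorithm of [2] on the losses $h(x_t)$ gives regret $O(\sqrt{KT})$.

Otherwise some marginal effect $\Gamma$ is nonconstant. It depends on finitely many lags, and we let $r$ be the largest. For suitable $y,y'$ and $z$ of length $r-1$, the function $\Gamma(\cdot\,yz)-\Gamma(\cdot\,y'z)$ is a nonzero constant. It lies in $\mathcal L$ by (F3). Thus $\mathcal L$ contains both $1$ and a nonconstant function.

Only finitely many letters are needed to witness this. Restricted to those letters and $o$, the function $g$ is continuous, responsive, and of rank at least two. Theorem 6.1 gives the lower bound, and Theorem 5.1 gives the upper bound. ∎
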